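# Fewer than 1/ε² Records per Set: Summaries for Set Expressions in Bounded VC Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A summary of a weighted dataset is often asked for the weight of the records that satisfy a Boolean expression in $n$ given sets. Coordinated bottom-$k$ sketches keep order $\varepsilon^{-2}$ records per set and answer each such query with standard deviation $\varepsilon$ times the weight of the union of the sets involved. We determine when a sample chosen jointly for all the sets gives this guarantee with polynomially fewer records, however many sets a query uses.

For a class of set systems closed under deleting sets and records, this is possible exactly when its VC dimension is bounded. If $d\ge1$ is the growth exponent of the number of Venn cells, the optimal exponent of $1/\varepsilon$ lies between
$$2-\frac2d\qquad\text{and}\qquad 2-\frac{2}{\min\{2d+1,\ d+130d^{2/3}\}}.$$
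The saving in the exponent is therefore $(2-o(1))/d$ as $d$ grows. The lower bound is attained by disks in the plane and halfspaces in three dimensions, but for every integer $d\ge2$ some class exceeds it. Our estimators are unbiased sums of nonnegative adjusted weights.

## BACKGROUND

Let $(I,w)$ be a finite set of records with positive weights, and suppose that $n$ subsets of $I$ are of interest. A *set expression* selects a subpopulation according to membership in these sets. Three examples show what such queries look like.

- Records are flows, and each router defines the set of flows it carries. An operator asks for the traffic seen by exactly one router in a given group.
- Records are customers, and each facility serves a disk. A planner asks for the demand served by one group of facilities and missed by another.
- Records reside in a network, and each of $n$ locations has a neighborhood of every radius. A query chooses locations and radii and combines the neighborhoods.

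Cohen and Kaplan [1] answer these queries with coordinated bottom-$k$ sketches and their all-distances version. The variance is $O(U^2/k)$, where $U$ is the weight of the union of the sets in the query. Their subset conditioning estimator reduces variance by reproducing the known total weight of a set. Later work obtained variance-optimal sampling for one set [2] and tighter estimators for several sets [3]. In the worst case these methods still need $k$ of order $\varepsilon^{-2}$. We ask whether reproducing many well-chosen totals can change that exponent.

Matoušek, Welzl and Wernisch [4] showed that bounded VC dimension gives samples of size $\varepsilon^{-2+\Omega(1)}$ that approximate each *single* set within $\varepsilon\,w(I)$. Har-Peled and Sharir [5] obtained relative versions for geometric ranges, and structure-aware sampling [6] gives unbiased estimators for range queries. These guarantees weaken as a query combines more sets. We need a guarantee that is independent of the number of sets and scales with $U$, which may be a tiny part of $w(I)$.

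The closest precedent concerns graphs, where each record lies in two sets. Andoni et al. [7] estimate each cut, and hence each union, from about $n/\varepsilon$ words. Chu et al. [8] and Lau, Wang and Zhou [9] achieve this with reweighted subgraphs that preserve degrees. In our setting a record may lie in arbitrarily many sets, and the Boolean expression is arbitrary. For unrestricted set systems, Liberty et al. [10] prove that sampling is nearly optimal for itemset frequencies. See also [11] on sketches of coverage functions.

## SUMMARY

Let $\mathcal R$ be the family of sets. We discard empty sets and records that lie in no set. For $Q\subseteq\mathcal R$, the *pattern* of record $i$ is $Q(i)=\{A\in Q:i\in A\}$. The *growth function* $\pi(b)$ is the largest number of distinct patterns on at most $b$ sets.

A *query* on $Q$ is a function $f(i)=\varphi(Q(i))$, where $\varphi:2^Q\to[-1,1]$ and $\varphi(\emptyset)=0$. Its value is $w(f)=\sum_iw(i)f(i)$. We write $U=w(\bigcup Q)$.

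An *adjusted-weight summary* (AW-summary) [1] is a random function $a:I\to[0,\infty)$ with $\mathrm E[a(i)]=w(i)$. Its size is the largest possible number of records with $a(i)>0$. As in [1], a stored record carries the attributes that determine its memberships. The estimate of a query is $a(f)=\sum_i a(i)f(i)$. The summary is *$\varepsilon$-accurate* if every query satisfies
$$\operatorname{var}[a(f)]\le\varepsilon^2U^2 .$$

In the *all-distances model*, each of $n$ locations has a nested family of sets, and a query uses at most one set per location. Let $\Lambda$ bound the number of distinct values $\lceil\log_2w(A)\rceil$ at a location. Thus $\Lambda$ can be taken logarithmic in the ratio of total weight to smallest weight. A plain family of $n$ sets is the case of one set per location, with $\Lambda=1$.

**Theorem 1.** *Suppose $\pi(b)\le cb^d$ for all $b\ge1$, where $d\ge1$, and let $0<\varepsilon\le1/2$. There are $\varepsilon$-accurate AW-summaries of the following sizes, with constants depending only on $c$ and $d$.*

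*(a) For $n$ sets: $O\big(n\,\varepsilon^{-2+2/(2d+1)}\log(1/\varepsilon)\big)$.*

*(b) For $n$ locations in the all-distances model: $O\big(n\Lambda\,\varepsilon^{-2+2/D}\log(1/\varepsilon)\big)$, where $D=d+130d^{2/3}$.*

*(c) For $n$ sets such that, for all $b$ and $t$, any $b$ of them induce at most $cbt^{d-1}$ nonempty patterns of size at most $t$: $O\big(n\,\varepsilon^{-2+2/d}\log(1/\varepsilon)\big)$.*

The growth condition holds for balls, boxes and halfspaces in $\mathbb R^d$ [12]. It holds with some finite $d$ for neighborhoods in unweighted networks that exclude a fixed minor [13]. The condition in (c) holds for disks with $d=2$, and for halfspaces in $\mathbb R^3$ with $d=3$ [14].

Now consider a class of set systems closed under deleting records and sets, and take $\pi(b)$ to be the maximum over the class. Let $k(\varepsilon)$ be the least number such that every member with $n$ sets, under every weighting, has an $\varepsilon$-accurate AW-summary of size at most $nk(\varepsilon)$. Define
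$$d=\limsup_{b\to\infty}\frac{\log\pi(b)}{\log b},\qquad \alpha=\limsup_{\varepsilon\to0}\frac{\log k(\varepsilon)}{\log(1/\varepsilon)}.$$
The *growth exponent* $d$ is finite exactly when the class has bounded VC dimension [12].

**Theorem 2.** *For every such class, $\alpha<2$ if and only if the VC dimension is bounded. If $1\le d<\infty$, then*
$$2-\frac2d\ \le\ \alpha\ \le\ 2-\frac2{\min\{2d+1,\ d+130d^{2/3}\}}.$$
*Up to a factor $O(\log(1/\varepsilon))$, $k(\varepsilon)$ is $\varepsilon^{-1}$ for disks in the plane and $\varepsilon^{-4/3}$ for halfspaces in $\mathbb R^3$. The lower bounds also hold for the number of bits per set in an arbitrary summary with mean squared error at most $\varepsilon^2U^2$ on each query.*

**Theorem 3.** *For every integer $d\ge2$ there is a class with growth exponent $d$ and $\alpha>2-2/d$.*

Some gap in Theorem 2 is thus unavoidable. Its second upper bound improves on the first only for very large $d$. That bound identifies the leading constant in $2-\alpha$.

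## DETAILED DESCRIPTION

We first show how to sample while reproducing the totals of a prescribed space of functions. The variance of a query then depends only on its distance from that space. The rest of the upper bound constructs small spaces that are close to all queries. We write $\|g\|^2=\sum_iw(i)g(i)^2$.

### Adjusted weights that preserve totals

The following lemma is a form of balanced sampling [15]. It is a direct application of Bansal's sub-isotropic rounding [16].

**Lemma 4.** *Let $\theta:I\to(0,\infty)$, and let $\mathcal L$ be a linear space of functions on $I$. There is an AW-summary of size at most $\sum_iw(i)/\theta(i)+4(\dim\mathcal L+1)$ such that, for every function $f$ and every $g\in\mathcal L$,*
$$a(g)=w(g),\qquad \operatorname{var}[a(f)]\le2\sum_iw(i)\theta(i)\big(f(i)-g(i)\big)^2 .$$

*Proof.* We use a theorem of Bansal and Garg, stated in [16, Theorem 2.5]. For every subspace of $\mathbb R^N$ of dimension at most $N/4$, there is a nonzero positive semidefinite matrix $\Gamma$, with range orthogonal to the subspace, such that $\Gamma\preceq2\operatorname{diag}\Gamma$.

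Put $p_i=\min\{1,w(i)/\theta(i)\}$. We run a random walk $x\in[0,1]^I$ from $p$ and output $a(i)=w(i)x_i/p_i$. The walk preserves $\sum_ix_i$ and $a(g)$ for all $g\in\mathcal L$.

While at least $4(\dim\mathcal L+1)$ coordinates are fractional, apply the theorem to these constraints on the fractional coordinates. Write $\Gamma=\sum_{j=1}^ry_jy_j^{\mathsf T}$ with nonzero $y_j$ in its range. Move by $\pm sy_j$, with the sign and $j$ uniform, where $s>0$ is the largest step for which all $2r$ moves stay in the cube. Some move makes a new coordinate integral, so the walk stops almost surely. It stops with the claimed number of nonzero coordinates.

The walk is a bounded martingale, so $\mathrm E[x]=p$. Summing the covariances of its increments gives $\operatorname{cov}(x)\preceq2\operatorname{diag}\operatorname{cov}(x)$. Also $\operatorname{var}[x_i]\le p_i(1-p_i)$, so $\operatorname{var}[a(i)]\le w(i)\theta(i)$. Apply these bounds to $a(f-g)$, which has the same variance as $a(f)$. ∎

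We call $\theta(i)$ the *threshold* of record $i$.

### Cells that predict membership

A family $R$ partitions any $X\subseteq I$ into *cells*, according to the pattern on $R$. For a cell $C$ and a set $A$, put $p_{C,A}=w(C\cap A)/w(C)$. The next lemma plays the role of the low-crossing constructions of Chazelle and Welzl [17]. Its proof is the standard entropy argument for conditioning, as in [18].

**Lemma 5.** *Let $\nu\ge1$ be an integer and $\delta=\log_2(2\pi(\nu))/\nu$. For every $X\subseteq I$ there is a family $R$ of at most $\nu$ sets whose cells in $X$ satisfy, for every $A\in\mathcal R$,*
$$\sum_Cw(C)\cdot2p_{C,A}(1-p_{C,A})\le\delta\,w(X).\tag{1}$$
*The same holds for every family containing $R$.*

*Proof.* Draw $i\in X$ with probability proportional to weight. Start with $R=\emptyset$. While the indicator of some set has conditional entropy greater than $\delta$ given $R(i)$, add that set to $R$. After $\nu$ additions, the chain rule would give $R(i)$ entropy greater than $\log_2\pi(\nu)$, which is impossible.

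At the end, all conditional entropies are at most $\delta$, and enlarging $R$ cannot increase them. Inequality (1) follows because $2p(1-p)$ is at most the binary entropy $H_2(p)$. ∎

### One round of prediction

*Proof of Theorem 1(a).* Fix $\nu$, let $\delta$ be as in Lemma 5, and put $k=\lceil c\nu^d\rceil$.

**Thresholds.** Divide the weight of each record among the sets that contain it. Let the *load* $\kappa_A$ be the amount received by $A$, and choose the division that minimizes $\sum_A\kappa_A^2$. This is Fujishige's lexicographically optimal base [19]. At the minimum, a record gives weight only to its least loaded sets. In particular, all loads are positive.

Put $\theta(i)=\min_{A\ni i}\kappa_A/k$. Summing over the shares of each set gives
$$\sum_i\frac{w(i)}{\theta(i)}=nk .$$
Since shares are disjoint, every query satisfies $\sum_{A\in Q}\kappa_A\le U$.

**Totals.** Apply Lemma 5 inside each of the $n$ sets, and let $\mathcal L$ be spanned by the indicators of all resulting cells. Then $\dim\mathcal L\le nk$, so Lemma 4 gives a summary of size $O(nk)$.

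**Variance.** Fix a query $f(i)=\varphi(Q(i))$ and let $h=\lfloor\delta^{-1/2}\rfloor$. Let $H$ consist of the $h$ most loaded sets of $Q$, or all of $Q$ if it has fewer. Put $f_H(i)=\varphi(H(i))$. Every set in $Q\setminus H$ has load at most $U/(h+1)$, and $f=f_H$ outside these sets. Hence
$$\sum_iw(i)\theta(i)\big(f(i)-f_H(i)\big)^2\le\frac{4U^2}{(h+1)k}.\tag{2}$$

On $\bigcup H$, let $j(i)=|H(i)|$ and $\psi(i)=f_H(i)/j(i)$. For each $A\in H$, choose a representative of each of its cells with probability proportional to weight. Write $i_A$ for the representative of the cell containing $i$, and define
$$g(i)=\sum_{A\in H(i)}\psi(i_A).$$
This function belongs to $\mathcal L$. By Cauchy–Schwarz,
$$\big(f_H(i)-g(i)\big)^2\le\sum_{A\in H(i)}j(i)\big(\psi(i)-\psi(i_A)\big)^2 .$$

Let $s$ be the number of sets of $H$ that separate $i$ from $i_A$. The corresponding summand is at most $9s$:

- If $s=0$, it vanishes.
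- If $s\ge1$ and $j(i_A)\ge j(i)/2$, it is at most $9/j(i)$.
- If $j(i_A)<j(i)/2$, then $s>j(i)/2$, and it is at most $4j(i)\le8s$.

By (1), the expected weighted sum of $s$ over $i\in A$ is at most $h\delta\,w(A)\le h\delta U$. Some choice of representatives therefore satisfies
$$\sum_iw(i)\theta(i)\big(f_H(i)-g(i)\big)^2\le\sum_{A\in H}\frac{\kappa_A}{k}\,9h\delta U\le\frac{9h\delta U^2}{k}.\tag{3}$$

Lemma 4 with (2) and (3) gives $\operatorname{var}[a(f)]\le52\sqrt\delta\,U^2/k$. For $\nu\ge2$ this is $O(U^2\nu^{-d-1/2}\sqrt{\log\nu})$. Take $\nu$ to be a sufficiently large constant times $\big(\varepsilon^{-2}\sqrt{\log(1/\varepsilon)}\big)^{2/(2d+1)}$. ∎

### Reduction to few sets and small overlap

We now work in the all-distances model. Fix integers $h\ge2$ and $k\ge1$. A *scale* is a number $u=2^s$ with $s\in\mathbb Z$. A location is *active* at scale $u$ if one of its sets has weight in $(u/h,u]$. The numbers $n_u$ of active locations satisfy
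$$\sum_un_u\le n\Lambda(1+\log_2h).\tag{4}$$

At a given scale, let $B_v$ be the largest set of weight at most $u$ at the active location $v$. Let $I_u$ consist of the records that lie in at least one and at most $h$ of the sets $B_v$. A query is *short* at scale $u$ if it uses at most $h$ sets, each of weight at most $u$ and belonging to an active location.

**Lemma 6.** *Suppose that for every scale $u$ there is a space $\mathcal L_u$ of functions supported on $I_u$, of dimension at most $n_uk$, such that every short query $f$ satisfies*
$$\min_{g\in\mathcal L_u}\|f1_{I_u}-g\|^2\le\beta u/h .$$
*Then there is an AW-summary of size $O(n\Lambda k\log h)$ in which every query has variance at most $(64+16\beta)U^2/(hk)$.*

*Proof.* We offer thresholds to records by three rules. Each record takes the smallest offer it receives.

1. Every set $A$ offers $2^{\lceil\log_2w(A)\rceil}/k$ to its records.
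2. At scale $u$, records lying in more than $h$ of the sets $B_v$ are offered $u/(hk)$.
3. At scale $u$, process the active locations one at a time. Location $v$ scans $B_v$ in an order in which each of its smaller sets is a prefix. It claims previously unclaimed weight, splitting a record if necessary, until it has $u/h$ or reaches the end. Records that end up fully claimed are offered $u/(hk)$.

By nesting, rule 1 contributes at most $n\Lambda k$ to $\sum_iw(i)/\theta(i)$. At scale $u$, each of rules 2 and 3 concerns weight at most $n_uu/h$, and so contributes at most $n_uk$. Apply Lemma 4 to the sum of the spaces $\mathcal L_u$. The size bound follows from (4).

Fix a query $f(i)=\varphi(Q(i))$ and the scale with $u/2<U\le u$. Let $H$ consist of the sets of $Q$ that contain a record of threshold greater than $2u/(hk)$. By rule 1, each $A\in H$ belongs to an active location. By rule 3, $A$ contains a record that was not fully claimed. Its location therefore completed a claim of $u/h$ inside $A$. Claims are disjoint, so $|H|\le h$, and $f_H(i)=\varphi(H(i))$ is short.

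The function $f-f_H1_{I_u}$ is nonzero only on records of $\bigcup Q$ that lie in a set of $Q\setminus H$ or fall under rule 2. These records have threshold at most $2u/(hk)$. Hence
$$\sum_iw(i)\theta(i)\big(f-f_H1_{I_u}\big)(i)^2\le\frac{16U^2}{hk}.$$
On $I_u$, rule 1 gives $\theta\le u/k$. For the best $g\in\mathcal L_u$, the corresponding sum for $f_H1_{I_u}-g$ is at most $\beta u^2/(hk)\le4\beta U^2/(hk)$. Lemma 4 completes the proof. ∎

*Proof of Theorem 1(c).* The records of $I_u$ have at most $cn_uh^{d-1}$ patterns on the active sets. The indicators of these patterns span every short query on $I_u$. Lemma 6 applies with $k=\lceil ch^{d-1}\rceil$ and $\beta=0$, and gives variance $O(U^2/h^d)$. Take $h$ of order $\varepsilon^{-2/d}$. ∎

### Repeated prediction

To approach the exponent $2-2/d$, we must approximate functions of $h$ sets accurately using cells defined by only slightly more than $h$ sets. One application of Lemma 5 then gives only a small gain, so we apply it again wherever a prediction fails.

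The failures quickly become rare. However, many correction terms can overlap at one record, and their sum can have a large square. We control this overlap with nested subfamilies of the query, each a net for the larger ones in the sense of Haussler and Welzl [20].

**Lemma 7.** *Fix $c$, $d$ and an integer $M\ge1$, and put $T=3M(M+1)$. Let $h=z^M$ for a sufficiently large integer $z$. Suppose that $w(X)\le1$ and that $X$ carries at most $2h^7$ sets, with $\pi(b)\le cb^d$. Then there is a space $\mathcal L$ of functions on $X$ with*
$$\dim\mathcal L=O\big(h^{\,d+3d/M+7T}\big)$$
*such that every $f:X\to[-1,1]$ determined by the pattern on at most $h$ sets is within distance $O(h^{-3/2})$ of $\mathcal L$. All constants depend only on $c$, $d$ and $M$.*

*Proof.* Put $\nu=z^{M+3}$ and $\tau=3M$, and let $\delta$ be as in Lemma 5.

**The space.** For every sequence $\sigma$ of at most $T$ sets we define a region $X_\sigma$, starting with $X_\emptyset=X$. Apply Lemma 5 to $X_\sigma$. Let $R_\sigma$ be the resulting family together with the families of all prefixes of $\sigma$. Its cells in $X_\sigma$ are the *$\sigma$-cells*.

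The *guess* of a cell is the family of sets that contain more than half of its weight. For $i\in X_\sigma$, let $\Delta_\sigma(i)$ be the family of sets on which the membership of $i$ differs from the guess of its cell. Define
$$X_{\sigma A}=\{i\in X_\sigma:A\in\Delta_\sigma(i)\}.$$
Since $\min(p,1-p)\le2p(1-p)$, inequality (1) gives
$$w(X_\sigma)\le\delta^{|\sigma|}.\tag{5}$$

The $\sigma$-cell of a record determines its cell, and hence its guess, at every prefix of $\sigma$. Let $\mathcal L$ be spanned by the indicators of all cells. Their number is
$$N\le2(2h^7)^T\,c\big((T+1)\nu\big)^d,$$
which gives the dimension bound.

**Ordering the query.** Let $f$ be determined by $Q$, with $|Q|\le h$. Given an order on $Q$, let $Q_l$ consist of its first $z^{M-l}$ sets, or all of $Q$ if it has fewer, for $0\le l\le M$. Put $Q_{M+1}=\emptyset$.

Choose $\lambda=O(\log z)$, at least 1, with $\delta\le\lambda/\nu$ and $e^\lambda>(M+1)^2N\pi(h)$. For large $z$ we have $\lambda^2\le z$. We claim that some order satisfies, for all $\sigma$, all $i\in X_\sigma$ and all $l<m\le M+1$,
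$$\Delta_\sigma(i)\cap Q_m=\emptyset\quad\Longrightarrow\quad|\Delta_\sigma(i)\cap Q_l|\le\lambda z^{m-l}.\tag{6}$$

For $m=M+1$ this follows from the size of $Q_l$. For $m\le M$, take a random order. Given $Q_l$, the family $Q_m$ is a uniform subset containing at least a fraction $z^{l-m}$ of it. It misses a fixed subfamily of more than $\lambda z^{m-l}$ sets with probability at most $e^{-\lambda}$. There are at most $N\pi(h)$ distinct families $\Delta_\sigma(i)\cap Q$, so a union bound proves the claim. Fix such an order.

**Terms.** A sequence is *allowed* if its first $\tau$ entries are in $Q_0$, its next $\tau$ entries are in $Q_1$, and so on. A function has *level $m$ at $\sigma$* if it is supported on $X_\sigma$ and is determined there by the $\sigma$-cell and the pattern on $Q_m$. Functions of level $M+1$ belong to $\mathcal L$.

For an allowed $\sigma$, let $\chi^m_\sigma(i)$ be the indicator of the following event:

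> $i\in X_\sigma$, and for every prefix $\sigma'A$ of $\sigma$, no set of $\Delta_{\sigma'}(i)\cap Q_m$ precedes $A$ in the order.

This indicator has level $m$ at $\sigma$, and $\chi^m_\sigma\le\chi^{m+1}_\sigma$.

We rewrite $f$ in stages $m=0,\dots,M$. A *term* of stage $m$ is a function $G$ of level $m$ at an allowed sequence $\sigma$, with $|\sigma|\le(m+1)\tau$, that vanishes wherever $\chi^{m+1}_\sigma=0$. Stage 0 starts with the single term $f$ at the empty sequence.

**Splitting a term.** Suppose $|\sigma|<(m+1)\tau$. On $X_\sigma$, write $G(i)=\Phi(C(i),Q_m(i))$, where $C(i)$ is the $\sigma$-cell of $i$. Set $\Phi=0$ on pairs that do not occur. Define
$$\bar G(i)=\chi^{m+1}_\sigma(i)\,\Phi\big(C(i),\ \operatorname{guess}(C(i))\cap Q_m\big).$$
This function has level $m+1$ at $\sigma$. If $m<M$, it is a term of the next stage, and we pass it on. If $m=M$, it belongs to $\mathcal L$.

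The difference $G-\bar G$ vanishes wherever $\chi_\sigma^{m+1}(i)=0$ or $\Delta_\sigma(i)\cap Q_m=\emptyset$. Therefore
$$G-\bar G=\sum_{A\in Q_m}G_A,\qquad G_A(i)=(G-\bar G)(i)\cdot1\big[A\text{ is the first set of }\Delta_\sigma(i)\cap Q_m\big].$$
Each $G_A$ has level $m$ at $\sigma A$ and vanishes wherever $\chi^{m+1}_{\sigma A}=0$. The sequence $\sigma A$ is allowed, because $Q_m\subseteq Q_l$ for $l\le m$. So $G_A$ is again a term of stage $m$.

We split terms until their sequences have length $(m+1)\tau$, and discard those terms. We also add together the terms passed on at the same sequence. In a split, $\max|\bar G|\le\max|G|$ and $\max|G_A|\le2\max|G|$. One stage thus increases the bound on the total at a sequence by a factor of at most $2^{T+1}$. All these totals, including the discarded ones, are bounded by $K=2^{(T+1)(M+1)}$.

**The discarded terms.** Their sum $E_m$ in stage $m$ satisfies
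$$|E_m|\le K\sum_\sigma\chi^{m+1}_\sigma,$$
where $\sigma$ ranges over allowed sequences of length $(m+1)\tau$.

Fix $i$ and count the sequences with $\chi^{m+1}_\sigma(i)=1$. After a prefix $\sigma'$, the next entry lies in $\Delta_{\sigma'}(i)\cap Q_l$ for the appropriate $l\le m$. If $\Delta_{\sigma'}(i)$ meets $Q_{m+1}$, that entry must be the first set of $\Delta_{\sigma'}(i)\cap Q$, since $Q_{m+1}$ is an initial segment of the order. Otherwise (6) leaves at most $\lambda z^{m+1-l}$ choices. Hence
$$\max_i\sum_\sigma\chi_\sigma^{m+1}(i)\le\prod_{l=0}^m\big(\lambda z^{m+1-l}\big)^\tau .$$
By (5),
$$\sum_\sigma w(X_\sigma)\le\prod_{l=0}^m\big(z^{M-l}\delta\big)^\tau\le\prod_{l=0}^m\big(\lambda z^{-l-3}\big)^\tau .$$
Multiplying these bounds and using $\lambda^2\le z$, we obtain
$$\|E_m\|^2\le K^2\prod_{l=0}^mz^{(m-2l-1)\tau}=K^2z^{-(m+1)\tau}\le K^2h^{-3}.$$
After stage $M$, we have $f-\sum_mE_m\in\mathcal L$. The distance of $f$ from $\mathcal L$ is at most $(M+1)Kh^{-3/2}$. ∎

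*Proof of Theorem 1(b).* Let $M=\lceil d^{1/3}\rceil$ and $h=z^M$. We verify the hypothesis of Lemma 6 at one scale, rescaling weights so that $u=1$.

At each active location $v$, consider the sets contained in $B_v$, and retain one for each value of $\lfloor h^2w(A)\rfloor$. At most $h^2+1$ sets are retained. By nesting, each of the others differs from a retained set in weight at most $h^{-2}$.

Put $X_v=B_v\cap I_u$. Call an active location $v'$ a *partner* of $v$ if $w(X_v\cap B_{v'})\ge h^{-4}$. Records of $I_u$ lie in at most $h$ of the sets $B_{v'}$, so $v$ has at most $h^5$ partners. Together they have at most $2h^7$ retained sets. Apply Lemma 7 to $X_v$ and these sets. Let $\mathcal L_u$ be the sum of the resulting spaces, with functions extended by zero.

Now take a short query, restricted to $I_u$. Replacing its sets by retained sets changes it on weight at most $1/h$, and so by at most $2h^{-1/2}$ in norm. Order the replaced sets, and split the function into at most $h$ pieces according to the first set containing the record.

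The piece for location $v$ is supported on $X_v$ and is a function there of at most $h$ memberships. Treat the sets of all non-partners of $v$ as empty. This changes the piece on weight at most $h^{-3}$, and so by at most $2h^{-3/2}$ in norm. Lemma 7 approximates the resulting function within $O(h^{-3/2})$. Summing over the pieces gives distance $O(h^{-1/2})$, as required.

Lemma 6 therefore applies with $\beta=O(1)$ and $k=\Theta(h^{D_0-1})$, where
$$D_0=d+\frac{3d}M+21M(M+1)+1\le d+130d^{2/3}.$$
The variance is $O(U^2/h^{D_0})$. Choose $z$ so that $h$ is of order $\varepsilon^{-2/D_0}$ and large enough. ∎

### Lower bounds

The next lemma uses Fourier reconstruction from noisy subset sums, as in Dwork and Yekhanin [21].

**Lemma 8.** *Suppose $N\le1/(64\varepsilon^2)$ records have distinct nonempty patterns, and their weights lie in $\{1,2\}$. Every $\varepsilon$-accurate AW-summary of these records has size at least $15N/16$. Every scheme with mean squared error at most $\varepsilon^2U^2$, for all such weightings and all queries, uses at least $N/6$ bits.*

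*Proof.* Every $f\in\{-1,1\}^N$ is a query, with $U\le2N$. Let $\widehat F(f)$ be its estimate. Given the summary, put $x_i=\mathrm E_f[\widehat F(f)f(i)]$, averaging over uniform $f$ and any coins of the estimator. Bessel's inequality gives
$$\mathrm E\sum_i\big(x_i-w(i)\big)^2\le4\varepsilon^2N^2\le N/16 .$$

For an AW-summary, $x=a$, and each omitted record contributes at least 1. This proves the first claim.

For the second, choose the weights independently and uniformly. Rounding $x$ recovers all but at most $N/4$ of them in expectation. By Fano's inequality and concavity of entropy, the summary holds at least $N(1-H_2(1/4))\ge N/6$ bits. ∎

*Proof of Theorem 2.* Lemma 4, with $\mathcal L=\{0\}$ and $\theta(i)=\frac12\varepsilon^2\min_{A\ni i}w(A)$, shows that $\alpha\le2$ for every class. If $d<\infty$, Theorem 1 applies with every exponent greater than $\max\{d,1\}$. This gives $\alpha<2$ and, in the limit, the stated upper bounds.

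For $0<d'<d$, there are arbitrarily large $b$ for which some $b$ sets induce $N\ge b^{d'}$ nonempty patterns. Keep these sets and one record of each pattern. With $\varepsilon=1/(8\sqrt N)$, Lemma 8 requires
$$\Omega(N/b)=\Omega\big(\varepsilon^{-2+2/d'}\big)$$
records, or bits, per set. Let $d'$ increase to $d$. When $d=\infty$, this gives $\alpha=2$.

For disks and for halfspaces in $\mathbb R^3$, $\pi(b)$ has order $b^2$ and $b^3$, respectively. The lower bound then holds for every sufficiently small $\varepsilon$, and Theorem 1(c) matches it. ∎

For Theorem 3, we make each set participate in many hard groups of queries. The sets of any one query overlap so heavily elsewhere that their union remains small. The construction uses Wozencraft's codes [22] and Nisan–Wigderson designs [23].

*Proof of Theorem 3.* Put $\gamma=1/(16d)$ and $C=4^{1/\gamma}$. For a large multiple $m$ of $32d$, let
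$$p=2^{m/2},\qquad J=p\,2^{-\gamma m},\qquad q=2^{(C-1)m}.$$

**Lines.** Identify $\{0,1\}^m$ additively with the plane $\mathbb F_p^2$. Call a slope $s$ *good* if every nonzero vector $(x,sx)$ has more than $\gamma m$ ones. Each nonzero vector with at most $\gamma m$ ones excludes at most one slope, and there are at most $2^{H_2(\gamma)m}\le p/2$ such vectors. Fix $p/2$ good slopes and $p/2$ intercepts. They define $p^2/4$ *chosen lines*.

**Types.** For each $x\in\mathbb F_J$, choose an $m$-element set $S_x\subseteq\{1,\dots,Cm\}$, so that any two share at most $\gamma m$ elements. They can be chosen greedily, because a random set violates this condition against a given set with probability at most $2^mC^{-\gamma m}=2^{-m}<1/J$.

Write a vector of $\{0,1\}^{Cm}$ as $(z,t)_x$, where $z\in\mathbb F_p^2$ is its restriction to $S_x$. The remainder $t$ has $q$ possible values.

**Sets and records.** The *sites* are the elements of $\{1,\dots,d\}\times\mathbb F_J$. Fix distinct $\eta_1,\dots,\eta_d\in\mathbb F_J$. For $x,y\in\mathbb F_J$, the $d$ sites $(j,x\eta_j+y)$ form a *block* of type $x$. Each site lies in one block of each type, and two blocks share at most one site.

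There is one set for each pair consisting of a site and a vector in $\{0,1\}^{Cm}$. There is one record, of weight 1, for each block, chosen line $\ell$ and tuple $(t_1,\dots,t_d)$. If the block has type $x$, the record belongs, at the block's $j$th site, to the sets $(z,t_j)_x$ with $z\in\ell$. The ratio of records to sets is $Jq^{d-1}/(4d)$.

**Growth.** Fix $b$ sets. Their patterns are of three kinds.

- The pattern has at most one set at each site. It then has at most $d$ members.
- It occupies one site and has at least two members. Two members differ in more than $\gamma m$ coordinates, all in $S_x$. They identify $x$, the line and $t_j$, and hence the pattern.
- It occupies several sites and has at least two members at one of them. Choose one member per occupied site, with the points $z$ not all equal. These members identify the block, the line and the relevant $t_j$, and hence the pattern.

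Thus $\pi(b)\le3(b+1)^d$, uniformly in $m$.

**Queries.** For a block of type $x$ and a point $z$, let $Q$ consist of the $dq$ sets $(z,t)_x$ at its sites. At most $(p/2)q^d$ records of this block lie in $\bigcup Q$.

Fewer than $dJ$ other blocks share a site with it. Consider one, of type $x'\ne x$, that shares site $j$. One of its records can lie in $\bigcup Q$ only if $t_j$ agrees with $z$ on $S_x\setminus S_{x'}$. This leaves at most $2^{\gamma m}q^d/4$ records. Consequently,
$$U\le dpq^d.\tag{7}$$

Give each tuple $(t_1,\dots,t_d)$ an independent random sign. Let $f$ equal that sign on the records of the given block whose line contains $z$, and let $f$ be zero elsewhere. This is a query on $Q$: these are the only records whose pattern occupies all $d$ sites, and the pattern identifies the tuple. For $z$ on a chosen line there are $q^d$ such patterns. The class generated by our systems therefore has growth exponent exactly $d$.

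**Error.** Consider a realization $a$ that keeps at most a quarter of the records. Group the records by block, tuple and slope. At least half of the groups keep at most half of their $p/2$ records.

For a group, let $Y(z)$ be the error $a-w$ of its record whose line contains $z$. Put $Y(z)=0$ if it has no such record. In a group that keeps at most half of its records, uniform $z$ gives $Y=-1$ with probability at least $1/4$, and $Y=0$ with probability at least $1/2$. Hence $\operatorname{var}_z[Y]\ge1/8$.

Two lines of different slopes meet in exactly one point, so the variables $Y$ for different slopes are pairwise independent. The random signs cancel the cross terms between tuples. Averaged over the block, the point and the signs, the squared error is therefore at least
$$q^d\cdot\frac p2\cdot\frac12\cdot\frac18=\frac{pq^d}{32}.$$

Take $\varepsilon^2=1/(64d^2pq^d)$. By (7), $\varepsilon^2U^2\le pq^d/64$. So an $\varepsilon$-accurate summary has size greater than a quarter of the number of records, and
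$$k(\varepsilon)\ge\frac{Jq^{d-1}}{16d}=\Omega\big(p^{7/(8d)}\,\varepsilon^{-2+2/d}\big).$$
Up to a constant factor, $p$ is a fixed positive power of $1/\varepsilon$. Letting $m$ grow gives $\alpha>2-2/d$. ∎

### Further properties and limitations

**Arbitrary subpopulations.** In all three constructions, $\theta(i)\le2w(A)/k$ for $i\in A$. By Lemma 4, every subpopulation $P\subseteq A$ has variance at most $4w(P)w(A)/k$. The summaries thus retain the usual bottom-$k$ guarantee for predicates on other attributes.

**Decaying aggregates.** Choose some locations, and weight each record by a nonnegative, nonincreasing function of its distance to the nearest one. The resulting aggregate is a nonnegative combination of weights of unions of neighborhoods. Since standard deviation is subadditive, the summary of Theorem 1(b) estimates it with relative standard deviation at most $\varepsilon$.

**Limitations.** The guarantee holds for each query fixed independently of the summary. The sample is chosen jointly for all sets, and it does not have the bottom-$k$ rule for merging overlapping datasets. We have not optimized running time or constants. We do not know the exact exponent for balls in three or more dimensions, or whether the term $O(d^{2/3})$ can be reduced to a constant.

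## REFERENCES CITED

1. E. Cohen and H. Kaplan. Systems, devices, and/or methods for determining dataset estimators. US Patent 8,140,539, 2012. See also Sketch-based estimation of subpopulation-weight, arXiv:0802.3448.
2. E. Cohen, N. Duffield, H. Kaplan, C. Lund and M. Thorup. Stream sampling for variance-optimal estimation of subset sums. SODA, 2009.
3. E. Cohen and H. Kaplan. Leveraging discarded samples for tighter estimation of multiple-set aggregates. SIGMETRICS, 2009.
4. J. Matoušek, E. Welzl and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. Combinatorica, 1993.
5. S. Har-Peled and M. Sharir. Relative (p,ε)-approximations in geometry. Discrete & Computational Geometry, 2011.
6. E. Cohen, G. Cormode and N. Duffield. Structure-aware sampling: flexible and accurate summarization. PVLDB, 2011.
7. A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. Woodruff and Q. Zhang. On sketching quadratic forms. ITCS, 2016.
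8. T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani and J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. FOCS, 2018.
9. L. C. Lau, R. Wang and H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.
10. E. Liberty, M. Mitzenmacher, J. Thaler and J. Ullman. Space lower bounds for itemset frequency sketches. PODS, 2016.
11. F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, E. Tani and A. Tomkins. Sketching intersection profiles: a simple proof and three applications. arXiv:2606.13182.
12. J. Matoušek. *Lectures on Discrete Geometry*, Chapters 6 and 10. Springer, 2002.
13. N. Bousquet and S. Thomassé. VC-dimension and Erdős–Pósa property. Discrete Mathematics, 2015.
14. K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. Discrete & Computational Geometry, 1989. For disks, M. Sharir, On k-sets in arrangements of curves and surfaces, same journal, 1991.
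15. J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. Biometrika, 2004.
16. N. Bansal. On a generalization of iterated and randomized rounding. STOC, 2019; arXiv:1811.01597. The quoted theorem is from N. Bansal and S. Garg, Algorithmic discrepancy beyond partial coloring, STOC, 2017.
17. B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. Discrete & Computational Geometry, 1989.
18. P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
19. S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. Mathematics of Operations Research, 1980.
20. D. Haussler and E. Welzl. ε-nets and simplex range queries. Discrete & Computational Geometry, 1987.
21. C. Dwork and S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. CRYPTO, 2008.
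22. J. Massey. *Threshold Decoding*. MIT Press, 1963.
23. N. Nisan and A. Wigderson. Hardness vs randomness. Journal of Computer and System Sciences, 1994.
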